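\documentclass[11pt]{article}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\cl}{\operatorname{cl}}

\begin{document}
\title{Weakly Secure Summation with Arbitrary Pairs of\\ Protected and Colluding Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In weakly secure summation, a server must learn the sum of $K$ independent uniform inputs over $\F_q$, while specified sets of inputs stay hidden from specified coalitions. Li, Zhao and Sun found the optimal key rate when every protected set is tested against every coalition, and left open the model in which an arbitrary list of pairs is given. For every list we give an exact multi-letter entropy formula for the optimal key rate, with zero error, perfect security and a fixed-length source key that need not be uniform. The main step shows that leakage can be removed exactly, at an asymptotic price of at most one key symbol per leaked symbol. If some user occurs in no pair, the formula becomes a linear optimization over the almost entropic cone, and comparing its value with a given integer is undecidable. Without such a user the optimum can depend on the field, even when nonlinear schemes are allowed. Finally, when one user occurs in no pair and each other user is protected against one coalition, linear keys are equivalent to linear index codes. We show that the optimal key rate can nevertheless be at most $2+\epsilon$ while every index code for the same instance, linear or not, has arbitrarily large rate.
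\end{abstract}

\allowdisplaybreaks

\section{Introduction}

Secure summation \cite{ZS} asks $K$ users to deliver the sum of their inputs $W_1,\ldots,W_K$ to a server, with one message each, while the inputs themselves stay hidden. The users hold correlated keys, and the resource to be minimized is the length of the source key from which these are derived. In the standard protocol User $k$ sends $X_k=W_k+Z_k$, where the keys add up to zero. Hiding all inputs takes $K-1$ key symbols per input symbol.

Li, Zhao and Sun \cite{LZS} showed that much less can suffice under weak security. They fix a family of protected sets and a family of colluding sets, test each member of the first against each member of the second, and obtain the optimal key rate from a finite linear program. Their converse uses Shannon inequalities and their keys are linear. The product form of the requirement means that a coalition feared by one protected user is treated as a threat to all of them. They therefore ask for the optimal key rate in the \emph{individual pair model}, where only listed pairs of a protected set and a colluding set are tested.

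The main result of this work is an entropy formula for that rate, valid for every list of pairs. Its content is that perfect security costs no more than approximate security: any correct scheme can be turned into a perfectly secure one by paying for its leakage with additional key. When some user occurs in no pair, the optimal rate is the value of a linear objective, under linear constraints, over the cone of almost entropic polymatroids. Conversely, these rates decide which matroids lie in the cone, so in general the formula cannot be replaced by a computable finite linear program.

Two further results describe how the pair model departs from the product model. First, for a list on seven users the optimal rate is $4$ in characteristic two and larger than $4$ in every odd characteristic, whatever nonlinear scheme is used. Second, nonlinear keys can reach rate $2+\epsilon$ on lists for which linear keys need an arbitrarily large rate. On these lists linear keys are the same objects as linear index codes, and we prove that even nonlinear index codes need an arbitrarily large rate.

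\section{Problem Statement and Definitions}

Write $[K]=\{1,\ldots,K\}$ and $W_{\cA}=(W_k)_{k\in\cA}$, and omit the subscript when $\cA=[K]$. Entropies and logarithms are $q$-ary.

The inputs $W_k$ are independent and uniform on $\F_q^L$. The keys $Z_k$ are functions of a source key $Z_\Sigma\in\F_q^{L_{Z_\Sigma}}$ that is independent of the inputs. As in \cite{LZS}, no condition is placed on the distribution of $Z_\Sigma$. User $k$ sends a message $X_k$, of any finite length, that is a function of $(W_k,Z_k)$. We require
\begin{equation}
\text{[Correctness]}\qquad H\Big(\sum_{k}W_k\,\Big|\,X\Big)=0. \label{eq:corr}
\end{equation}
A \emph{pattern} is a list of pairs $(\cS_j,\cT_j)$, $j\in[J]$, of subsets of $[K]$. The leakage of pair $j$ is denoted by $\Lambda_j$, and we require
\begin{equation}
\text{[Security]}\qquad \Lambda_j\triangleq I\Big(W_{\cS_j};X\,\Big|\,\sum_kW_k,\,W_{\cT_j},\,Z_{\cT_j}\Big)=0,\qquad j\in[J]. \label{eq:sec}
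\end{equation}
The optimal key rate $R^*$ is the infimum of $L_{Z_\Sigma}/L$ over all correct and secure schemes.

Deleting the members of $\cT_j$ from $\cS_j$ does not change $\Lambda_j$. If $\cS_j\cup\cT_j=[K]$, neither does deleting one further member of $\cS_j$, because the sum determines its input from the others. We discard pairs with $\cS_j=\emptyset$ and assume from now on that
\[
\cS_j\cap\cT_j=\emptyset,\qquad \cC_j\triangleq[K]\setminus(\cS_j\cup\cT_j)\neq\emptyset .
\]
Then $W_{\cS_j}$ is independent of the conditioning in (\ref{eq:sec}), so every correct scheme has
\begin{equation}
\Lambda_j=|\cS_j|L-H(W_{\cS_j}\mid X,W_{\cT_j},Z_{\cT_j}). \label{eq:leak}
\end{equation}

\subsection{Auxiliary Definitions}

\begin{definition}[Zero-Sum Vector and Its Cost]
A zero-sum vector of length $L$ is a random tuple $M=(M_1,\ldots,M_K)$ with $M_k\in\F_q^L$ and $\sum_kM_k=0$. Its deficiencies and its cost are
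\[
\Delta_j(M)\triangleq|\cS_j|L-H(M_{\cS_j}\mid M_{\cT_j}),\qquad
\cost(M)\triangleq\frac1L\Big(H(M)+\sum_{j}\Delta_j(M)\Big).
\]
\end{definition}

\begin{definition}[Almost Entropic Polymatroid]
A polymatroid on a finite set $E$ is a monotone submodular function $h$ on the subsets of $E$ with $h(\emptyset)=0$. We write $h(A|B)=h(A\cup B)-h(B)$. It is almost entropic if it is a limit of positive multiples of entropy functions $A\mapsto H(U_A)$ of finitely valued random variables. These functions form a closed convex cone, denoted by $\overline{\Gamma}^*_n$ when $E=[n]$. We identify a matroid with its rank function.
\end{definition}

\begin{definition}[Neutral User, Graphical Pattern]
A user is neutral if it belongs to no $\cS_j\cup\cT_j$. A pattern is graphical if User $K$ is neutral and the pairs are $(\{k\},\cT_k)$, one for each $k\in[K-1]$.
\end{definition}

A graphical pattern also defines an index coding instance \cite{BBJK}. There are $K-1$ independent messages, and Receiver $k$ wants message $k$ and knows all messages outside $\cT_k\cup\{k\}$. The \emph{broadcast rate} $\beta$ is the infimum of broadcast length divided by message length over all zero-error codes, linear or not.

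\begin{example}\label{ex:cycle}
Let $K=6$. Users $1,\ldots,5$ sit on a cycle, each is protected against its two neighbors, and User $6$ is neutral.
\end{example}

\begin{example}\label{ex:fano}
Let $K=7$ and identify the users with the points of the Fano plane. For each line $\cL$ and each $s\in\cL$, list the pair $(\{s\},[7]\setminus\cL)$. No user is neutral.
\end{example}

\section{Results}

\begin{theorem}\label{thm:main}
For every pattern and every $q$,
\begin{equation}
R^*=\inf_M\cost(M)=\inf\frac{H(Z)+\sum_j\Lambda_j}{L}. \label{eq:main}
\end{equation}
The first infimum is over zero-sum vectors of all lengths, and the second is over all correct schemes, secure or not. Every rate above $R^*$ is achieved by a correct and secure scheme with zero-sum keys and $X_k=W_k+Z_k$.
\end{theorem}

Thus the optimal rate does not drop if we tolerate leakage $o(L)$, charge only the entropy of the keys, or allow long messages. With a neutral user the field disappears from the formula.

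\begin{theorem}\label{thm:cone}
If User $K$ is neutral, then for every $q$,
\begin{equation}
R^*=\min\Big\{h([K-1]):\ h\in\overline{\Gamma}^*_{K-1},\ \ h(\cS|\cT_j)\ge|\cS|\ \text{ for all } j\in[J],\ \cS\subseteq\cS_j\Big\}. \label{eq:cone}
\end{equation}
\end{theorem}

For Example \ref{ex:cycle}, an optimal $h$ has $h(\cT_k)\le R^*-1$ and $h(k)\ge1$. Hence $1\le h(1|5)\le h(1|3)+h(3|5)\le2(R^*-2)$. Five independent symbols $S_k$, with $Z_k=(S_k,S_{k+2})$ and indices modulo $5$, meet this bound. So $R^*=5/2$.

\begin{corollary}\label{cor:matroid}
Let $f$ be a matroid of rank $r$ on $[K-1]$, and list all pairs $(\{e\},\cT)$ in $[K-1]$ with $f(e|\cT)=1$. Then $R^*\ge r$, with equality if and only if $f$ is almost entropic. Consequently no algorithm decides, given a pattern and an integer $r$, whether $R^*\le r$.
\end{corollary}

The next theorem shows that no formula independent of $q$ can cover all patterns.

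\begin{theorem}\label{thm:field}
For Example \ref{ex:fano}, $R^*=4$ if $q$ is even and $R^*>4$ if $q$ is odd.
\end{theorem}

Call keys \emph{linear} if $Z_\Sigma$ is uniform and every $Z_k$ is an $\F_q$-linear function of it.

\begin{theorem}\label{thm:gap}
For a graphical pattern, the best rate with linear keys equals the best rate of a vector linear index code over $\F_q$. However, for all $\epsilon>0$ and $R>0$ there is a graphical pattern with
\[
R^*\le2+\epsilon\ \text{ for every } q,\qquad\text{and}\qquad \beta\ge R .
\]
In particular, linear keys need rate at least $R$ on this pattern, over every field and at every input length.
\end{theorem}

\begin{remark}
The constant $2$ is sharp. Suppose a graphical pattern has $R^*\le2$, and let $h$ attain (\ref{eq:cone}). Then $h(\cT_k)\le1\le h(t)$ for every $t\in\cT_k$. So each nonempty $\cT_k$ lies in one class of the equivalence relation $h(s|t)=h(t|s)=0$, and $k$ lies in another. Assigning pairwise independent vectors of a plane to the classes gives a linear index code of rate $2$. This is the known criterion for rate two \cite{BKL-LP}.
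\end{remark}

\section{Converse Proof of Theorems \ref{thm:main} and \ref{thm:cone}}\label{sec:converse}

We show that the inputs of any correct scheme, conditioned on its messages, can serve as zero-sum keys.

\begin{lemma}\label{lem:invert}
In a correct scheme, $W_k$ is a function of $(X_k,Z_k)$.
\end{lemma}

\begin{proof}
Otherwise some key value of positive probability maps two values of $W_k$ to the same message. Fix compatible keys and any inputs for the other users. The server then sees the same messages for two different sums, contrary to (\ref{eq:corr}).
\end{proof}

Consider a correct scheme. Given $X=x$, the sum of the inputs is a constant $\sigma(x)$. Let $M^x$ have the conditional law of $(W_1-\sigma(x),W_2,\ldots,W_K)$ given $X=x$. This is a zero-sum vector. By Lemma \ref{lem:invert} and (\ref{eq:leak}),
\begin{align*}
\mathbb{E}_x\,H(M^x)&=H(W|X)\le H(Z),\\
\mathbb{E}_x\,\Delta_j(M^x)&=|\cS_j|L-H(W_{\cS_j}|X,W_{\cT_j})\le\Lambda_j .
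\end{align*}
Some $x$ therefore has $\cost(M^x)\le(H(Z)+\sum_j\Lambda_j)/L$. For a secure scheme the right side is at most $L_{Z_\Sigma}/L$. So the first infimum in (\ref{eq:main}) is at most the second, which is at most $R^*$.

For a correct and secure scheme and $\cS\subseteq\cS_j$, the same two facts give
\begin{equation}
|\cS|L=H(W_{\cS}\mid X,W_{\cT_j},Z_{\cT_j})\le H(Z_{\cS}\mid Z_{\cT_j}). \label{eq:keys}
\end{equation}
Hence $h(\cA)=H(Z_{\cA})/L$ is feasible in (\ref{eq:cone}), which proves the converse of Theorem \ref{thm:cone}. The minimum there exists by compactness.

\section{Achievability Proof of Theorems \ref{thm:main} and \ref{thm:cone}}\label{sec:ach}

\subsection{Security as an Invariance Property}

Let $Z$ be a zero-sum vector with all $\Delta_j(Z)=0$, and send $X_k=W_k+Z_k$. The scheme is correct. The tuple $X$ is uniform and independent of $Z$, and $W_{\cT_j}=X_{\cT_j}-Z_{\cT_j}$. So $W_{\cS_j}=X_{\cS_j}-Z_{\cS_j}$ is uniform given $(X,W_{\cT_j},Z_{\cT_j})$, and the scheme is secure. As source key we may use the index of $Z$ in its support. Our task is to build such a $Z$ with small support.

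Let $V\subset\F_q^K$ be the zero-sum subspace, so that zero-sum vectors of length $L$ take values in $V^L$. For a subspace $A\subseteq V$ and a function $P:V^L\to\mathbb{R}$, let $P^A(x)$ be the average of $P$ over the coset $x+A^L$. With $*$ for convolution and $\otimes$ for products over disjoint blocks of symbols,
\[
(P^A)^D=P^{A+D},\qquad (P*\nu)^A=P^A*\nu,\qquad (P\otimes Q)^A=P^A\otimes Q^A .
\]
Let $A_j\subseteq B_j\subseteq V$ consist of the vectors supported on $\cC_j$ and on $\cC_j\cup\cS_j$, respectively. Since $\cC_j\ne\emptyset$, a distribution $P$ satisfies
\begin{equation}
P^{A_j}(x)=q^{|\cS_j|L}\,P(x_{\cS_j}\mid x_{\cT_j})\,P^{B_j}(x)\qquad\text{whenever }P^{B_j}(x)>0. \label{eq:ratio}
\end{equation}
So $\Delta_j=0$ if and only if $P^{A_j}=P^{B_j}$.

For subspaces $A\subseteq B$, say that $P$ \emph{satisfies $(A,B)$ within $\gamma$} if $|P^B-P^A|\le\gamma P^A$ pointwise. The case $\gamma=0$ is called \emph{exact}. The property is preserved when $P$ is convolved with a distribution, and when $(A,B)$ is replaced by $(A+D,B+D)$. It passes to $P^{\otimes m}$ with $(1+\gamma)^m-1$ in place of $\gamma$.

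\subsection{Paying for the Deficiencies}

\begin{lemma}\label{lem:shift}
Let $\rho>\cost(M)$ for some zero-sum vector $M$. For every $\gamma>0$ there are $L$ and a distribution on $V^L$, with support size at most $q^{\rho L}$, that satisfies every $(A_j,B_j)$ within $\gamma$.
\end{lemma}

\begin{proof}
By continuity we may assume that $M$ has rational probabilities. Let its length be $L_0$, let $N$ be a large multiple of the denominators, and put $L=NL_0$. Let $P$ be uniform on the sequences of length $N$ whose empirical distribution is the law of $M$. Each marginal of $P$ on a set of users is uniform on a type class. So $P$ has support size at most $q^{NH(M)}$, and by (\ref{eq:ratio}),
\[
P^{A_j}\le\kappa_jP^{B_j},\qquad \kappa_j=q^{N\Delta_j(M)+o(N)}\ge 1 .
\]

Draw $\lceil\kappa_jN^2\rceil$ independent uniform elements $d$ of $B_j^L$, and let $\nu_j$ be their empirical distribution. Then $(P*\nu_j)^{B_j}=P^{B_j}$. If $P^{B_j}(x)>0$, the ratio $(P*\nu_j)^{A_j}(x)/P^{B_j}(x)$ is the average of the independent variables $P^{A_j}(x-d)/P^{B_j}(x)$. These lie in $[0,\kappa_j]$ and have mean $1$. For fixed $0<\eta<1$, the Chernoff bound shows that the ratio differs from $1$ by more than $\eta$ with probability at most $2e^{-\eta^2N^2/3}$.

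There are at most $q^{KL_0N}$ points $x$. Taking $\eta/(1-\eta)\le\gamma$ and $N$ large, we can thus choose $\nu_j$ so that $P*\nu_j$ satisfies $(A_j,B_j)$ within $\gamma$. Then $P*\nu_1*\cdots*\nu_J$ satisfies all pairs within $\gamma$. Its support size is at most $q^{L\cost(M)+o(L)}$.
\end{proof}

\subsection{Removing the Remaining Error}

Reweighting $P$ repairs one constraint but disturbs the others. We avoid this by taking $m$ blocks and leaving the support of $P$ in at most one of them. In that block the correction is invisible to the constraints already repaired.

\begin{lemma}\label{lem:exact}
Suppose that the conclusion of Lemma \ref{lem:shift} holds for $\rho$, and let $\rho'>\rho$. Then there are $L$ and a distribution on $V^L$, with support size at most $q^{\rho'L}$, that satisfies every $(A_j,B_j)$ exactly.
\end{lemma}

\begin{proof}
List the finitely many constraints $(A_j+D,B_j+D)$, where $j\in[J]$ and $D$ is a subspace of $V$, in order of nonincreasing dimension of the first component. Call $\rho$ \emph{$t$-good} if, for every $\gamma>0$, some distribution on some $V^L$ with support size at most $q^{\rho L}$ satisfies the first $t$ constraints exactly and all constraints within $\gamma$. By hypothesis $\rho$ is $0$-good. It suffices to show that if $\rho$ is $(t-1)$-good, then $\rho+\epsilon$ is $t$-good for every $\epsilon>0$.

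Let $(A,B)$ be constraint $t$, and fix $m$ with $(K+\log m)/m\le\epsilon$. Let $P$ witness $(t-1)$-goodness for a small $\gamma$. Define
\[
e=P^B-P^A,\qquad Q=P\cdot\frac{P^B}{P^A},
\]
with $Q=0$ outside the support of $P$. The quotient is constant on cosets of $A^L$, and $P^B$ vanishes wherever $P^A$ does. Therefore
\[
Q^A=P^B,\qquad 0\le Q\le(1+\gamma)P,\qquad |e|\le\gamma P^A .
\]
On $V^{mL}$ put $P'=P_0+Y$, where
\begin{equation}
P_0=\frac1m\sum_{i=1}^mP^{\otimes(i-1)}\otimes P^A\otimes P^{\otimes(m-i)},\qquad
Y=\sum_{i=1}^mQ^{\otimes(i-1)}\otimes e\otimes P^{\otimes(m-i)} . \label{eq:correct}
\end{equation}
We check four properties.

\emph{Positivity and closeness.} The function $Y$ has total mass zero, and $|Y|\le m\gamma(1+\gamma)^mP_0$. So $P'$ is a distribution when $\gamma$ is small. Moreover $P_0$ is the convolution of $P^{\otimes m}$ with a distribution. Hence $P'$ satisfies all constraints within a number that tends to $0$ with $\gamma$.

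\emph{Constraint $t$.} The sum defining $Y^A$ telescopes:
\begin{equation}
(P')^A=(P^A)^{\otimes m}+\sum_{i=1}^m(P^B)^{\otimes(i-1)}\otimes(P^B-P^A)\otimes(P^A)^{\otimes(m-i)}=(P^B)^{\otimes m}. \label{eq:tele}
\end{equation}
This is invariant under $B^{mL}$, so $(P')^A=(P')^B$.

\emph{Earlier constraints.} Let $(A',B')$ precede $(A,B)$. Suppose first that $A'\not\subseteq A$. Then $(A+A',B+A')$ also precedes $(A,B)$, so
\[
e^{A'}=P^{B+A'}-P^{A+A'}=0 .
\]
Hence $Y^{A'}=Y^{B'}=0$. Since $P_0$ satisfies $(A',B')$ exactly, so does $P'$. If instead $A'\subseteq A$, the ordering forces $A'=A$. Then $P^A$, and hence $P^B$, is invariant under $(B')^L$, and (\ref{eq:tele}) again gives exactness.

\emph{Support.} In each term of (\ref{eq:correct}), all blocks but one lie in the support of $P$. So the support size of $P'$ is at most $mq^{\rho L(m-1)+KL}\le q^{(\rho+\epsilon)mL}$.
\end{proof}

Lemmas \ref{lem:shift} and \ref{lem:exact} show that every rate above $\inf_M\cost(M)$ is achieved with zero-sum keys. Together with Section \ref{sec:converse}, this proves Theorem \ref{thm:main}.

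\subsection{Patterns with a Neutral User}

We use the following standard form of random binning.

\begin{lemma}\label{lem:bin}
Let $h$ be almost entropic on $E$ and let $\theta>0$. There are an integer $L\ge1/\theta$, a finite set $\Omega$ with the uniform distribution, and functions $\xi_e:\Omega\to\F_q^L$, $e\in E$, such that:
\begin{enumerate}
\item[(a)] $\log|\Omega|\le(h(E)+\theta)L$, and $H(\xi_A)\le(h(A)+\theta)L$ for all $A\subseteq E$;
\item[(b)] $H(\xi_S|\xi_T)\ge|S|L-\theta$ whenever $h(S'|T)\ge|S'|$ for all $S'\subseteq S$.
\end{enumerate}
\end{lemma}

\begin{proof}
For small $\eta>0$, choose $c>0$ and variables $U_e$ with rational probabilities such that $|H(U_A)-c\,h(A)|\le\eta c$ for all $A$. Let $\Omega$ be their type class of length $N$, with component sequences $U_e^N$. Put $L=\lfloor(1-3\eta)cN\rfloor$. Obtain $\xi_e$ by applying a uniformly random function to $U_e^N$, independently for each $e$. Part (a) holds when $\eta$ is small and $N$ is large.

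For (b), take two points of $\Omega$ that are conditionally independent given $U_T^N$. For nonempty $S'\subseteq S$, they agree on $U_{S'}^N$ with probability at most $q^{-cN(|S'|-2\eta)+o(N)}=o(q^{-|S'|L})$. Sum over the exact set $S'$ on which they agree. Averaged over the random functions, the two points then agree on $\xi_S$ with probability at most $(1+o(1))q^{-|S|L}$. Entropy is at least the negative logarithm of collision probability. By Jensen's inequality, the nonnegative quantity $|S|L-H(\xi_S|U_T^N)$ therefore has expectation $o(1)$. Sum over the finitely many $(S,T)$ and fix a good choice of functions.
\end{proof}

Apply Lemma \ref{lem:bin} to a feasible $h$ in (\ref{eq:cone}), and let $M=(\xi_1,\ldots,\xi_{K-1},-\sum_k\xi_k)$. As User $K$ is neutral, $\cost(M)\le h([K-1])+(J+1)\theta$. Theorem \ref{thm:main} now gives Theorem \ref{thm:cone}.

\begin{proof}[Proof of Corollary \ref{cor:matroid}]
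Put $E=[K-1]$. By the chain rule, a feasible $h$ has $h(A)\ge f(A)$ and $h(E|A)\ge r-f(A)$ for all $A$. So $h(E)\ge r$, and equality forces $h=f$. Conversely $f$ is feasible if it is almost entropic. Yashfe \cite{Yashfe} proved that no algorithm decides whether a matroid is almost entropic.
\end{proof}

\section{Proof of Theorem \ref{thm:field}}

\subsection{Converse for Example \ref{ex:fano}}

By Theorem \ref{thm:main} and (\ref{eq:keys}), we may consider zero-sum keys $M$ with all deficiencies zero. In this section entropies and logarithms are divided by $L$.

Through each point there is a line that misses any two other given points. So any three of the $M_k$ are independent and uniform. The complement of a line thus has entropy at least $3$, and any further user adds $1$. Hence $R^*\ge4$ for every $q$.

Now let $q$ be a power of an odd prime $p$, and suppose that $H(M)\to4$ along a sequence of such keys. Write $\approx$ and $\lesssim$ for relations that hold up to $o(1)$. The complement of a line has entropy $\approx3$, and each strictly larger set has entropy $\approx4$. We will extract an $\F_p$-linear structure from $M$, using two known results.

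\begin{itemize}
\item[(F1)] \cite{GGMT} There is a constant $C_p$ with the following property. If $G,G'$ are independent and identically distributed in a finite $\F_p$-vector space, then for some subspace $U$ both $H(G\bmod U)$ and $\big|H(G)-\log|U|\big|$ are at most $C_p\big(H(G-G')-H(G)\big)$. This follows from the entropy form of Marton's conjecture, since each quantity is at most twice the Ruzsa distance from $G$ to the uniform distribution on $U$.
\item[(F2)] \cite[Section 6]{BKL} Some homogeneous linear inequality holds for the dimensions of sums of any seven subspaces in odd characteristic, and fails for the Fano matroid.
\end{itemize}

\emph{Step 1: differences along a line.} Fix a line $\cL=\{1,2,3\}$, and let the other lines through $3$ be $\{3,4,5\}$ and $\{3,6,7\}$. Let $Y=M_{\{4,5,6,7\}}$. Let $M'$ be a conditionally independent copy of $M$ given $Y$, and put $D=M-M'$. We show that $H(D)\lesssim1$.

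Put $A=M_{\{1,2\}}$, $A'=M'_{\{1,2\}}$, $B=M_{\{4,5\}}$ and $C=M_{\{6,7\}}$. Each of $A,B,C$ has entropy $2$, any two have entropy $\approx3$, and all three have entropy $\approx4$. Since $I(A;A'|B,C)=0$,
\[
I(A;B|A')\le I(B;C|A')+I(A;A',B|C)=I(B;C|A)+I(A;B|C)\approx0 .
\]
Hence $I(A;A')\ge I(A;B)-I(A;B|A')\approx1$. With $N_k=(M_k,M_k')$, this says $H(N_1,N_2)\lesssim3$. By symmetry the same holds for any two users of $\cL$.

Each $M_k'$, $k\in\cL$, is uniform given $M$. So $H(N_k)=2$, $H(N_1,N_2)\ge3$ and $H(N_1,N_2,N_3)\ge4$. The vector $D$ is zero-sum and supported on $\cL$, so any two of $N_1,N_2,N_3$ determine it. Therefore $H(D|N_1)\le I(N_2;N_3|N_1)\approx0$, and likewise $H(D|N_2)\approx0$. This gives
\[
H(D)\le I(N_1;N_2)+H(D|N_1)+H(D|N_2)\lesssim1 .
\]
As $H(D|Y)\ge H(M|Y)\ge1$, we conclude that
\begin{equation}
H(D|Y)\approx H(M|Y)\approx1,\qquad I(D;Y)\approx0 . \label{eq:doubling}
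\end{equation}

\emph{Step 2: a subspace for each line.} Apply (F1) to $M_{\cL}$ given $Y=y$. By (\ref{eq:doubling}) we obtain $\F_p$-subspaces $U_y$ of vectors supported on $\cL$ with
\[
H(M\bmod U_Y\mid Y)\approx0,\qquad \mathbb{E}\log|U_Y|\approx1 .
\]
For $s\in\cL$, let $\pi_s$ be the projection onto user $s$. Since $1=H(M_s|Y)\le H(M\bmod U_Y|Y)+\mathbb{E}\log|\pi_sU_Y|$,
\begin{equation}
\mathbb{E}\log|\pi_sU_Y|\approx1 . \label{eq:proj}
\end{equation}

We next make the subspace nearly independent of $M$. Using only $D$, draw $\tilde Y$ from the conditional law of $Y$ given $D$. Then $(D,\tilde Y)$ has the law of $(D,Y)$, so $I(M,M';\tilde Y)\approx0$ and $H(D\bmod U_{\tilde Y}\mid\tilde Y)\approx0$. It follows that
\begin{align*}
H(M\bmod U_{\tilde Y}\mid Y,\tilde Y)&\le H(M\bmod U_{\tilde Y}\mid M',\tilde Y)+I(M;M'\mid Y,\tilde Y)\\
&\le H(D\bmod U_{\tilde Y}\mid\tilde Y)+I(M,M';\tilde Y)\approx0 .
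\end{align*}
Let $u(U)$ denote a fresh uniform element of $U$. Then
\begin{equation}
H\big(M+u(U_{\tilde Y})\mid\tilde Y\big)=H(M\bmod U_{\tilde Y}\mid\tilde Y)+\mathbb{E}\log|U_{\tilde Y}|\lesssim H(Y)+1\approx4 . \label{eq:inv}
\end{equation}

\emph{Step 3: combining the lines.} Do this for all seven lines, keeping the joint law of each $(M,\tilde Y_{\cL})$ and making the $\tilde Y_{\cL}$ conditionally independent given $M$. Let $\bar Y$ be their tuple. Write $U_{\cL}$ for the seven random subspaces and $U$ for their sum. We have $I(M;\bar Y)\le\sum_{\cL}I(M;\tilde Y_{\cL})\approx0$, so $H(M|\bar Y)\approx4$.

For independent $G,G_1,G_2$, data processing gives $H(G+G_1+G_2)-H(G+G_2)\le H(G+G_1)-H(G)$. Applying this repeatedly and using (\ref{eq:inv}),
\[
\mathbb{E}\log|U|\le H(M+u(U)\mid\bar Y)\le H(M|\bar Y)+\sum_{\cL}\Big(H(M+u(U_{\cL})\mid\bar Y)-H(M|\bar Y)\Big)\lesssim4 .
\]
By (\ref{eq:proj}) and Markov's inequality, with probability $1-o(1)$ we have $\log|\pi_sU_{\cL}|\approx1$ for all $\cL$ and $s\in\cL$. Fix such an outcome that also has $\log|U|\lesssim4$.

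Let $E_k$ be the image of the $k$-th coordinate space in $(\F_q^L)^7/U$. Along a subsequence, $\log|\sum_{k\in\cA}E_k|$ converges to a polymatroid $g(\cA)$ with $g(k)\le1$ and $g([7])\ge3$. Because $\pi_sU_{\cL}$ is nearly the whole coordinate space, $g(s|\cL\setminus\{s\})=0$ for $s\in\cL$. Any three noncollinear points therefore span everything, and $g$ is the Fano matroid. This contradicts (F2). Hence $R^*>4$ for odd $q$.

\subsection{Achievable Scheme for Even $q$}

Take $L=3$ and work in $\F_{q^3}$. Label the points by the nonzero elements $a_1,\ldots,a_7$ of a three-dimensional $\F_2$-subspace, so that the labels on each line add up to zero. In characteristic two, the indicator vectors of the lines span a code of dimension $4$. Let $c$ be a uniform codeword and put $Z_k=a_kc_k$. The keys add up to zero. Adding multiples of the indicator of $\cL$ to $c$ shows that $Z_s$, $s\in\cL$, is uniform given the keys outside $\cL$. The rate is $4$, and Theorem \ref{thm:field} is proved.

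\section{Proof of Theorem \ref{thm:gap}}

A linear index code of length $n$ amounts to $L$-dimensional subspaces $U_k\subseteq\F_q^n$ with $U_k\cap\sum_{t\in\cT_k}U_t=0$. Use them as the row spaces of the keys, and give the neutral user the negative sum. This is a secure scheme of the same rate. Conversely, (\ref{eq:keys}) lets us choose such subspaces inside the row spaces of any secure linear keys. This proves the first statement.

For the second, we start from an inequality that holds for index codes and fails for some almost entropic matroid. We then amplify the failure while keeping the key rate near $2$. We may assume $\epsilon\le1$, and we prove $R^*\le2+2\epsilon$.

\subsection{An Inequality for Index Codes}

There is an almost entropic matroid $f$, of rank $r$ on a set $E$, whose dual $f^*(A)=|A|+f(E\setminus A)-r$ is not almost entropic \cite{Kaced,Csirmaz}. So $f^*$ violates a valid information inequality $\sum_A\alpha_AH(A)\ge0$. Rounding the coefficients up slightly makes them rational.

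By Chan's theorem \cite{Chan}, the numbers $c_e=\sum_{A\ni e}\alpha_A$ are nonnegative, and the inequality stays valid after subtracting $\sum_ec_eH(e|E\setminus\{e\})$. The result is still violated by $f^*$. Choosing $\alpha_\emptyset$ suitably and scaling, we obtain integer coefficients with
\begin{equation}
\sum_A\alpha_A=0,\qquad\sum_{A\ni e}\alpha_A=0\quad\text{for all }e\in E. \label{eq:bal}
\end{equation}
Thus $\varphi=f$ violates $\sum_A\alpha_A\varphi(E\setminus A)\ge0$. Separating signs, write this inequality as
\begin{equation}
\sum_{j\in\mathcal{J}^-}\varphi(E_j)\le\sum_{j\in\mathcal{J}^+}\varphi(E_j),\qquad\text{where}\quad
\vartheta\triangleq\frac{\sum_{j\in\mathcal{J}^+}f(E_j)}{\sum_{j\in\mathcal{J}^-}f(E_j)}<1 . \label{eq:ineq}
\end{equation}
Say that a polymatroid $h$ \emph{obeys} (\ref{eq:ineq}) if $\varphi(A)=h(\bigcup_{e\in A}\cA_e\mid\cA_0)$ satisfies it for all subsets $\cA_0$ and $(\cA_e)_{e\in E}$ of the ground set of $h$. This property is preserved by averages, by limits, and by substituting subsets for elements.

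\begin{lemma}\label{lem:index}
If a graphical pattern has $\beta<R$, then some polymatroid $h$ on $[K-1]$ obeys (\ref{eq:ineq}), is bounded by $R$, and has $h(k|\cT_k)=1$ for all $k$.
\end{lemma}

\begin{proof}
Take a code of rate at most $R$, with independent uniform messages $W_k$ of length $L$ and broadcast $Y$. Put $h(\cA)=H(Y\mid W_k:k\notin\cA)/L$. For $k\notin\cA$,
\[
h(k|\cA)=1-H\big(W_k\mid Y,\ W_t:t\notin\cA\cup\{k\}\big)/L .
\]
This is nonnegative, nonincreasing in $\cA$, and equal to $1$ for $\cA=\cT_k$. Also $h(\emptyset)=0$ and $h\le R$.

Given $\cA_0$ and $(\cA_e)$, write each message $k\in\bigcup_e\cA_e\setminus\cA_0$ as a sum of independent uniform shares, one for each $e$ with $k\in\cA_e$. Let $V_e$ collect the shares of $e$, and let $V_0$ collect the messages that lie in none of the sets. An incomplete set of shares is independent of the messages. Therefore
\[
L\,h\Big(\cA_0\cup\bigcup_{e\notin A}\cA_e\Big)=H(Y|V_0,V_A)=H(V_A|Y,V_0)+H(Y|V_0)-\sum_{e\in A}H(V_e).
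\]
Multiply by $\alpha_A$ and sum over $A$. By (\ref{eq:bal}), the result is $\sum_A\alpha_AH(V_A|Y,V_0)\ge0$, and subtracting the constant $h(\cA_0)$ changes nothing.
\end{proof}

\subsection{Amplification}

Let $F$ be the direct sum of $w$ copies of $f$. It is an almost entropic matroid on $\hat E=E\times[w]$, of rank $n=rw$. A \emph{frame} is an ordered basis $b=(b_1,\ldots,b_n)$ of $F$, and $b(I)=\{b_i:i\in I\}$. In the next lemma, each \emph{subset} of $\hat E$ is a single element of the ground set of $g$.

\begin{lemma}\label{lem:amp}
There are $w$ and $\ell$ with $\ell<n\le(2+\epsilon)\ell$ such that no polymatroid $g$ has all of the following properties.
\begin{itemize}
\item[(P1)] $g(A|B)=0$ whenever $F(A|B)=0$.
\item[(P2)] For any $I_1,\ldots,I_k\subseteq[n]$, the value $g(b(I_1),\ldots,b(I_k))$ is the same for all frames $b$.
\item[(P3)] $g\big(b([\ell])\mid b([n]\setminus[\ell])\big)\ge1$ for a frame $b$.
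\item[(P4)] $g$ obeys (\ref{eq:ineq}) and is bounded by $R$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose integers in the following order:
\begin{gather*}
\mu=\lceil6R/\epsilon\rceil,\qquad \lambda=(2r)^{i_0}\ \text{ with }\ \vartheta^{i_0}R\le\frac{\epsilon}{6\mu},\qquad m>\max\{\mu,\ \lambda,\ 6\mu\lambda R/\epsilon\},\\
k_0=\lceil2\mu m^2R/\epsilon\rceil,\qquad u=m^{k_0},\qquad w=2u+\lfloor\epsilon u\rfloor,\qquad \ell=ru .
\end{gather*}
Suppose that $g$ exists. Say that a subset of a frame has \emph{size} $a$ if it has $ra$ elements. For disjoint subsets $C,A,A'$ of a frame with sizes $c,a,a'$, define
\[
G_c(a,a')=g(C\cup A\mid C\cup A'),\qquad G(a,a')=\sum_{c=0}^{w-a-a'}G_c(a,a') .
\]
These are well defined by (P2), and an empty sum is zero. By (P1), $G$ is nonincreasing in $a'$. Moreover
\begin{equation}
G(a,0)\le aR,\qquad G(sa,sa')\le sG(a,a')\quad\text{for integers }s\ge0 . \label{eq:G}
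\end{equation}
The first sum telescopes along a chain. For the second, exchange $A$ for $A'$ in $s$ equal steps, apply the triangle inequality $g(P|P'')\le g(P|P')+g(P'|P'')$, and sum over $c$.

\emph{Step 1: the violated inequality forces decay in $a'$.} Fix positive integers $t$ and $\nu$. Take disjoint sets $I_0,I_1,I_2\subseteq[w]$ with $c$, $r\nu t$ and $rt$ elements. Put $C=E\times I_0$, $Y=E\times I_1$ and $A_e=\{e\}\times I_2$. By (P4), the function
\[
\varphi(E')=g\big((C\cup A_e)_{e\in E'}\mid C\cup Y\big),\qquad E'\subseteq E,
\]
satisfies (\ref{eq:ineq}).

Given $E'$, let $s=f(E')$. Choose a basis $e_1,\ldots,e_r$ of $f$ whose first $s$ elements lie in $E'$. By (P1), we may replace $C$ and $Y$ by their intersections with the frame $\{e_1,\ldots,e_r\}\times[w]$. The set $C\cup A_{e_1}\cup\cdots\cup A_{e_s}$ spans every $C\cup A_e$ with $e\in E'$. This gives the upper bound in
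\[
s\,G_c\big(t,(r\nu+r-1)t\big)\le\varphi(E')\le G_c(st,r\nu t).
\]
For the lower bound, keep only $e_1,\ldots,e_s$, expand by the chain rule, and condition term $i$ on $C\cup Y\cup\bigcup_{i'\in[r]\setminus\{i\}}A_{e_{i'}}$.

Insert both bounds into (\ref{eq:ineq}) and sum over $0\le c\le w-r\nu t-rt$. Since $G(st,r\nu t)\le G(st,s\nu t)\le sG(t,\nu t)$, we get $G(t,2r\nu t)\le\vartheta\,G(t,\nu t)$. Iterating from $G(t,t)\le tR$ yields
\begin{equation}
G(t,\lambda t)\le\frac{\epsilon t}{6\mu}. \label{eq:decay}
\end{equation}

\emph{Step 2: decay makes the triangle inequality lossy.} Let $mt\le u$ and $u\le x\le w-u$. Within one frame take a set $P$ of size $x$, disjoint sets $Y_0,\ldots,Y_{m-1}$ inside $P$, and disjoint sets $A_0,\ldots,A_{m-1}$ outside $P$, where each $Y_i$ and $A_j$ has size $t$. Put
\[
P_{ij}=(P\setminus Y_i)\cup A_j,\qquad Q=\Big(P\setminus\bigcup_{i\ge1}Y_i\Big)\cup\bigcup_{j\ge1}A_j .
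\]
Let $d(s)=G_{x-st}(st,st)$ and $\Delta=m\,d(1)-d(m)$. The function $d$ is subadditive, so $s\,d(1)-\Delta\le d(s)\le s\,d(1)$ for $0\le s\le m$. It follows that
\begin{align}
g(P_{00}|P,Q)&\ge g(P_{00}|Q)-g(P|Q)=d(m)-d(m-1)\ge d(1)-\Delta, \label{eq:a}\\
g(P_{ij}|P,Q)&\le g(P_{ij}|Q)+g(P|P_{ij})-g(P|Q)\notag\\
&=d(m-2)+d(1)-d(m-1)\le\Delta\qquad(i,j\ge1). \label{eq:b}
\end{align}

By (P2), $g$ is symmetric in the entries of one row of the array $(P_{ij})$, and in the entries of one column. So the successive increments along a row or column are nonincreasing. Column $0$ lies inside $P\cup A_0$, which gives
\begin{equation}
g(P_{00}\mid P_{10},\ldots,P_{\mu0})\le\frac1\mu\,G_x(t,0). \label{eq:c}
\end{equation}
For row $i$, condition on $P\setminus Y_i$. Bound the joint value of the row by first revealing $(P\setminus Y_i)\cup A_1\cup\cdots\cup A_\lambda$ and then each entry. This gives
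\begin{equation}
g(P_{i0}\mid P_{i1},\ldots,P_{i,m-1})\le\frac1m\,G_{x-t}(\lambda t,0)+G_{x-t}(t,\lambda t). \label{eq:d}
\end{equation}
Starting from $(P,Q)$, reveal all $P_{ij}$ with $1\le i\le\mu$ and $j\ge1$, then $P_{10},\ldots,P_{\mu0}$, and finally $P_{00}$. Combining (\ref{eq:a})--(\ref{eq:d}),
\[
d(1)\le\frac1\mu G_x(t,0)+\frac\mu mG_{x-t}(\lambda t,0)+\mu\,G_{x-t}(t,\lambda t)+\mu m\Delta .
\]
Put $D(a)=\sum_{x=u}^{w-u}G_{x-a}(a,a)$ for $a\le u$. Summing over $x$ and using (\ref{eq:G}) and (\ref{eq:decay}), we obtain
\begin{equation}
D(t)\le\frac{\epsilon t}2+\mu m\big(mD(t)-D(mt)\big). \label{eq:D}
\end{equation}

\emph{Step 3: the losses add up over scales.} Let $\delta_i=D(m^i)/m^i$ for $0\le i\le k_0$. This sequence is nonincreasing by subadditivity, and $\delta_0\le R$ by (\ref{eq:G}). By (P1)--(P3), each of the $\lfloor\epsilon u\rfloor+1$ terms of $D(u)$ is at least $1$. So every $\delta_i$ exceeds $\epsilon$. Now (\ref{eq:D}) with $t=m^i$ gives $\delta_i-\delta_{i+1}>\epsilon/(2\mu m^2)$ for $i<k_0$. Summing gives $\delta_0>R$, a contradiction.
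\end{proof}

\subsection{The Pattern and Its Key Rate}

Fix $w$ and $\ell$ from Lemma \ref{lem:amp}. Let $\mathcal{B}$ be the set of frames, and fix $b^0\in\mathcal{B}$. For each positive integer $\tau$ we construct a pattern.

Apply Lemma \ref{lem:bin} to $F$, with $q=2$ and a small $\theta$. By part (b) and Pinsker's inequality, for every frame $b$ the tuple $(\xi_{b_i})_{i\in[n]}$ is within total variation distance $O(\sqrt\theta)$ of uniform. So there is a permutation $\pi_b$ of $\Omega$ with $\xi_{b_i}\circ\pi_b=\xi_{b^0_i}$ for all $i$, outside a fraction $O(\sqrt\theta)$ of $\Omega$.

A \emph{point} is a pair $(v,e)$, where $v$ is a permutation of $\Omega$ and $e\in\hat E$. It carries the random variable $\xi_e\circ v$. For all $v,b,i$, \emph{link} the points $(v,b^0_i)$ and $(\pi_b\circ v,b_i)$. For a set $\cA$ of points, let $\cl(\cA)$ consist of $\cA$, the points linked to a point of $\cA$, and the points $(v,e)$ such that $\{e':(v,e')\in\cA\}$ spans $e$ in $F$.

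Each point of $\cl(\cA)$ has conditional entropy at most $\eta L$ given $\cA$, where $\eta\to0$ as $\theta\to0$. For linked points this is Fano's inequality. For spanned points it follows from $F(B)L-\theta\le H(\xi_B)\le(F(B)+\theta)L$, which holds for all $B\subseteq\hat E$ by Lemma \ref{lem:bin}. Also, $\cl^\tau(\{v\}\times\hat E)$ has at most $N_\tau=|\hat E|(2|\mathcal{B}|+1)^\tau$ points. This bound does not depend on $\theta$.

The users are the permutations $v$, together with one neutral user. Define
\[
\cK_j(\cA)=\big\{v:\ \{v\}\times b^0([\ell])\subseteq\cl^j(\cA)\big\},\qquad
\cT_v=\cK_\tau\big(\{v\}\times b^0([n]\setminus[\ell])\big).
\]
Let $U_v$ be the tuple of variables carried by $\{v\}\times b^0([\ell])$. The variables $U_t$, $t\in\cT_v$, are all carried by $\cl^\tau(\{v\}\times b^0([n]\setminus[\ell]))$. This set has entropy at most $(n-\ell+\eta N_\tau)L$, while the whole frame $\{v\}\times b^0([n])$ has entropy at least $(n-\theta)L$. Hence
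\[
H(U_v\mid U_{\cT_v})\ge(\ell-\theta-\eta N_\tau)L,\qquad H\big((U_v)_v\big)\le\log|\Omega|\le(n+\theta)L .
\]
Choose $\theta$ small in terms of $\tau$. Then $v\notin\cT_v$, so the pattern is graphical. Theorem \ref{thm:cone} gives, for every $q$,
\[
R^*\le\frac{n+\theta}{\ell-\theta-\eta N_\tau}\le2+2\epsilon .
\]

\subsection{Proof of $\beta\ge R$ for Some $\tau$}

Suppose that $\beta<R$ for every $\tau$, and let $h_\tau$ be given by Lemma \ref{lem:index}. For subsets $A_1,\ldots,A_k$ of $\hat E$, define
\[
g_\tau(A_1,\ldots,A_k)=\frac1\tau\sum_{j=0}^{\tau-1}\mathbb{E}_v\,h_\tau\Big(\bigcup_{i}\cK_j(\{v\}\times A_i)\Big),
\]
where $v$ is uniform. This is a polymatroid with property (P4). It has property (P3) for $b^0$, because $v\in\cK_j(\{v\}\times b^0([\ell]))$ and $\cK_j(\{v\}\times b^0([n]\setminus[\ell]))\subseteq\cT_v$.

If $F(A|B)=0$, then $\cK_j(\{v\}\times A)\subseteq\cK_{j+1}(\{v\}\times B)$. Telescoping over $j$ gives $g_\tau(A|B)\le R/\tau$.

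Finally, fix $I_1,\ldots,I_k$ and a frame $b$. Let $a_j$ and $a_j'$ be the $j$-th expectations in the definition of $g_\tau$ for the sets $b^0(I_i)$ and $b(I_i)$, respectively. The permutation $\pi_b\circ v$ is uniform, so the links give $a_j\le a'_{j+1}$ and $a'_j\le a_{j+1}$. The two values of $g_\tau$ therefore differ by at most $R/\tau$.

The ground set of $g_\tau$ does not depend on $\tau$. A subsequence thus converges to a polymatroid with (P1)--(P4), contradicting Lemma \ref{lem:amp}. This proves Theorem \ref{thm:gap}.

\section{Discussion}

We have given an entropy formula for the optimal key rate in the individual pair model of \cite{LZS}. The product model has been extended to hierarchical and decentralized networks \cite{LZHier,LZDec}, and linear programs again appear there. Leakage in summation with all inputs protected is studied in \cite{CKY}. For arbitrary pairs, Corollary \ref{cor:matroid} and Theorem \ref{thm:gap} show that finite linear programs and linear keys are both insufficient.

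Several ingredients come from earlier work. The use of type classes to flatten distributions follows \cite{ChanYeung}. The pattern in Corollary \ref{cor:matroid} mirrors the matroid constructions for index coding in \cite{ESG,BKL}, and its undecidability rests on \cite{Yashfe}. An undecidability theorem for a strict threshold on the index coding rate appears in \cite{Undec}. Lemma \ref{lem:exact} is what allows the almost entropic cone to be used under perfect security and with a fixed-length key. Dependence on the characteristic for nonlinear codes is known for the computation capacity of sum-networks \cite{TR}, and Step 1 in the proof of Theorem \ref{thm:field} uses the copying argument of Zhang and Yeung \cite{ZY}.

Theorem \ref{thm:gap} starts from the failure of duality found by Kaced \cite{Kaced} and made explicit by Csirmaz \cite{Csirmaz}. The polynomial separations between linear and nonlinear index codes in \cite{LS,BKL} use instances on which both rates grow, whereas here the key rate stays near $2$. The comparison of scales in Lemma \ref{lem:amp} is modeled on coarse differentiation in metric geometry \cite{LR}.

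Some questions remain open. Our general scheme uses a nonuniform source key, and we have not shown that a uniform one reaches the same rate. The exact rate of Example \ref{ex:fano} for odd $q$ is not determined. The patterns in Theorem \ref{thm:gap} are very large, and we do not know whether the key rate can be arbitrarily large while the broadcast rate stays bounded.

\end{document}
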